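\documentclass[10pt,twocolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{mydef}{Definition}
\newtheorem{corr}{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\Ent}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CH}{\mathcal{C}_{\mathcal{H}}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bS}{\mathbf{S}}

\title{A Short Proof of the Rate Bound for Punctured Irregular LDGM-LDPC Codes Over BISOM Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Raina and Spasojevi\'{c} gave an upper-bound on the design-rate of punctured irregular LDGM-LDPC codes whose bit-error probability vanishes over a binary-input symmetric-output memoryless (BISOM) channel. A short, self-contained proof of this bound is presented. An uncoded word is sent over the channel and its syndrome is then revealed. All the transmitted bits are independent, so the chain rule and one quadratic estimate of the binary entropy replace the usual analysis of the output entropy. The proof covers every decoder and gives a finite-length inequality. The same estimate also yields a short proof that, when the capacity lies strictly between $0$ and $1$, suitably chosen LDGM-LDPC codes approach it under maximum-likelihood decoding with check-degrees bounded independently of the gap.
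\end{abstract}
\begin{IEEEkeywords}
LDGM-LDPC codes, puncturing, conditional entropy, bounded graphical complexity.
\end{IEEEkeywords}

\section{Introduction}

How sparse can the factor-graph of a reliable code be when its rate is a fraction $1-\epsilon$ of the channel-capacity? Gallager \cite{gall} showed that low-density parity-check (LDPC) codes of fixed check-degree stay away from the capacity of the binary symmetric channel (BSC). His idea was to bound the entropy of a syndrome by the sum of the entropies of its bits. Burshtein \emph{et al.} \cite{bur} carried the argument over to binary-input symmetric-output memoryless (BISOM) channels. Sason and Urbanke \cite{su} deduced that the parity-check density must grow at least like $\ln\frac{1}{\epsilon}$. Wiechman and Sason sharpened the bound \cite{ws} and extended it to parallel channels \cite{sw}, a model that includes puncturing.

Punctured bits can remove this growth. Hsu and Anastasopoulos \cite{hsu} placed a regular low-density generator-matrix (LDGM) code on top of a regular LDPC code whose bits are not sent. They proved that such LDGM-LDPC codes achieve the capacity of a BISOM channel with bounded degrees under maximum-likelihood (ML) decoding. A related ensemble was analyzed over the BSC in \cite{wain}. Recently, Kasai \cite{kasai} proved a capacity theorem for MacKay--Neal codes with prescribed small degrees. Raina and Spasojevi\'{c} \cite{rs} considered irregular LDGM-LDPC codes in which each lower bit is punctured with probability $p$. Their main theorem \cite[Theorem 1]{rs} bounds the design-rate in terms of the average check-degrees, for any decoder.

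The proof in \cite{rs} quotes the conditional-entropy bound of \cite{sw}, where most of the work lies. A compact account of that work, for one channel, is \cite[Section II-C]{sason}; see also \cite[Section 4.11]{mct}. In \cite{sw,sason}, the channel is first replaced by an equivalent one with a sign output and a magnitude output. The entropy of the dependent output sequence is then bounded by splitting the signs into a syndrome and a position in a coset. The entropies of the magnitudes and the true rate of the code enter and later cancel. Finally, a multiple integral for each check is evaluated by a power series, of which \cite{rs} keeps one term.

This paper proves the theorem of \cite{rs} without the equivalent channel, the output entropies, the true rate or the series. Gallager's subadditivity step is kept, but it is applied to the syndrome of an \emph{uncoded input} rather than to that of the hard decisions on a codeword. This point of view is borrowed from Wyner's syndrome method for source coding with side information \cite{wyner}. A related device, a fresh uniform word in place of the punctured bits, is used for the BSC in \cite[Lemma 3]{kasai}. The proof needs only textbook properties of entropy and Jensen's inequality. It makes no assumption on the rank of the checks, and it drops the assumption of \cite{rs} that each code bit is unbiased.

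It is also observed in \cite{rs} that the resulting lower-bound on the degrees stays finite when $p=1-\kappa\epsilon$, and capacity-achievement with bounded complexity is inferred. A finite lower-bound does not by itself produce codes. A direct existence proof is therefore added, for ML decoding, $0\le\kappa\le1$ and capacity in $(0,1)$. A conclusion of this kind is known from \cite{hsu}. The argument given here uses no weight-enumerator of the lower code, only its minimum distance.

Section \ref{prelims} fixes the notation. Section \ref{uncoded} contains the entropy argument, and Section \ref{punc} states the rate bound. The existence result, which is not needed for the rate bound, is in Section \ref{ach}. Sections \ref{concl} and \ref{disc} summarize the results and their scope.

\section{Preliminaries}
\label{prelims}
Random vectors are written in bold, and binary vectors are added over GF$(2)$. Entropy is denoted by $\Ent$ and is measured in bits. The convention $0^0=1$ is used. The binary entropy function satisfies Pinsker's inequality
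\begin{equation}
\label{pinsker}
h_2\Bigl(\frac{1-t}{2}\Bigr)\le 1-\frac{t^2}{2\ln 2},\qquad |t|\le1 .
\end{equation}
Indeed, $f(t)=(1-h_2(\frac{1-t}{2}))\ln2$ has $f(0)=f'(0)=0$ and $f''(t)=1/(1-t^2)\ge1$.

\subsection{BISOM Channels}
A BISOM channel has a real output and a transition law with $W(y|1)=W(-y|0)$. Let $U$ be a uniform input bit and $V$ the output. The capacity $C$ satisfies $\Ent(U|V)=1-C$. Define
\begin{equation*}
\tau(v)=\E[(-1)^U\,|\,V=v],\qquad g=\E[\tau(V)^2]\in[0,1].
\end{equation*}
The number $g$ is called the \emph{second moment} of the channel. The function $\tau$ is odd and equals $\tanh(l/2)$, where $l$ is the log-likelihood ratio. Hence, if $a(l)$ is the density of this ratio given the input $0$, then $g=\int_0^\infty a(l)(1+e^{-l})\tanh^2(l/2)\,dl$, which is the form used in \cite{rs}.

\subsection{LDGM-LDPC Codes}
Let $G$ be a binary $n^{[2]}\times n^{[1]}$ matrix and $H$ a binary $(1-R_H)n^{[2]}\times n^{[2]}$ matrix. The \emph{lower code} is $\mathcal{D}=\{u: uH^T=0\}$, the LDGM-LDPC code is $\{uG:u\in\mathcal{D}\}$, and its \emph{mother code} is
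\begin{equation*}
\CH=\{(x_1,x_2):\ x_1=x_2G,\ \ x_2H^T=0\}.
\end{equation*}
Put $n=n^{[1]}+n^{[2]}$, $p_j=n^{[j]}/n$ and $q=(1-R_H)p_2$. The mother code has $np_1$ \emph{upper checks}, each containing one bit of $x_1$ and the bits of $x_2$ selected by a column of $G$. It has $nq$ \emph{lower checks}, which contain bits of $x_2$ only. Its design-rate is therefore
\begin{equation*}
R_d=1-(p_1+q).
\end{equation*}
The average weight of a column of $G$ is denoted by $a_L$, and that of a row of $H$ by $a_R$.

\section{A Codeword As an Uncoded Word With Known Syndrome}
\label{uncoded}
In this section, the conditional entropy of a codeword is bounded from below. The inequality is the first-term form of the bound of \cite{sw}; the contribution is its derivation.

\begin{lem}
\label{key}
Let $\bX$ be uniform on the binary linear code whose checks have supports $A_1,\dots,A_c\subseteq\{1,\dots,n\}$. Let its bits be sent over independent BISOM channels, the $i$th having capacity $C_i$ and second moment $\gamma_i$, and let $\bY$ be the output. Then
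\begin{equation*}
\sum_{i=1}^n(1-C_i)\le \Ent(\bX|\bY)+c-\frac{1}{2\ln2}\sum_{m=1}^c\prod_{i\in A_m}\gamma_i .
\end{equation*}
\end{lem}
\begin{proof}
Send a uniform word $\bU\in\{0,1\}^n$ over the same channels. Let $\bV$ be the output and $\bS$ the syndrome, $S_m=\sum_{i\in A_m}U_i \bmod 2$.

Fix any word $u$, and let $s$ be its syndrome. Given $\bS=s$, the word $\bU+u$ is uniform on the code. By channel symmetry, the pair formed by $\bU+u$ and $((-1)^{u_i}V_i)_i$ then has the law of $(\bX,\bY)$. Thus $\Ent(\bU|\bV,\bS)=\Ent(\bX|\bY)$, and
\begin{equation}
\label{chain}
\begin{split}
\sum_i(1-C_i)&\overset{a}{=}\Ent(\bU|\bV)\overset{b}{=}\Ent(\bU|\bV,\bS)+\Ent(\bS|\bV)\\
&\overset{c}{\le}\Ent(\bX|\bY)+\sum_m\Ent(S_m|\bV),
\end{split}
\end{equation}
where $\overset{a}{=}$ holds because the pairs $(U_i,V_i)$ are independent, $\overset{b}{=}$ is the chain rule, and $\overset{c}{\le}$ is subadditivity.

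The same independence gives $\E[(-1)^{S_m}|\bV]=\prod_{i\in A_m}\tau_i(V_i)$, where $\tau_i$ belongs to the $i$th channel, and shows that this product has mean square $\prod_{i\in A_m}\gamma_i$. By \eqref{pinsker},
\begin{equation*}
\Ent(S_m|\bV)\le1-\frac{1}{2\ln2}\prod_{i\in A_m}\gamma_i .
\end{equation*}
Substitution in \eqref{chain} completes the proof.
\end{proof}

\section{The Rate of the Punctured Code $\CH(p)$}
\label{punc}
In this section, lemma \ref{key} is specialized to the puncturing scheme of \cite{rs}. A BISOM channel with capacity $C$ and second moment $g_1$ is fixed.

\begin{mydef}
In the \emph{punctured code} $\CH(p)$, $0\le p\le1$, a uniform codeword $\bX=(\bX_1,\bX_2)$ of $\CH$ is sent over the channel, and each output that belongs to $\bX_2$ is independently replaced by $0$ with probability $p$. For a given decoder, $P_b$ is the average error probability of the bits of $\bX_2$.
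\end{mydef}

Since $\tau(0)=0$, a bit of $\bX_2$ sees a BISOM channel with capacity $(1-p)C$ and second moment $g_2=(1-p)g_1$. The numbers $g_1,g_2$ are called $g_{1,1},g_{2,1}$ in \cite{rs}. Define
\begin{gather*}
\bar C=(p_1+(1-p)p_2)C,\\
\omega=\frac{g_1p_1+q}{p_1+q},\qquad
\bar a=\frac{g_1p_1a_L+q\,a_R}{g_1p_1+q}.
\end{gather*}
As in \cite{rs}, the last denominator is taken to be nonzero; this is automatic if $C>0$. Inequality \eqref{rate} below is \cite[Theorem 1]{rs}.

\begin{thm}
\label{ratebound}
Every code $\CH(p)$ and every decoder satisfy
\begin{equation}
\label{finite}
1-\bar C\le p_2h_2(P_b)+(1-R_d)\Bigl(1-\frac{\omega\, g_2^{\bar a}}{2\ln2}\Bigr).
\end{equation}
The same holds for any ensemble of pairs $(G,H)$ of given sizes, with $P_b$, $a_L$ and $a_R$ averaged over the ensemble. Consequently, if $P_b\to0$ along a sequence of codes or ensembles with parameters $p,p_1,R_H,a_L,a_R$, then
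\begin{equation}
\label{rate}
R_d\le1-\frac{1-(p_1+(1-p)p_2)C}{1-\frac{1}{2\ln2}\,\omega\, g_2^{\bar a}} .
\end{equation}
\end{thm}
The proof, which consists of Fano's and Jensen's inequalities, is in the appendix.

\begin{rem}
Because $g_2\le1$, the bounds remain true when $a_L$ or $a_R$ is increased. They therefore also hold if the edge to $\bX_1$ is counted in $a_L$, or if parallel edges are counted before they cancel. They hold as well for edge-perspective averages, which are at least the node averages by the Cauchy--Schwarz inequality.
\end{rem}

The lower-bound on complexity \cite[Corollary 1]{rs} and its behavior under heavy puncturing follow at once.

\begin{corr}
\label{degrees}
In the setting of \eqref{rate}, let $0<g_2<1$ and $R_d=(1-\epsilon)\bar C$ with $0<\epsilon\le1$. Then
\begin{equation}
\label{deg}
\bar a\ge\frac{\ln\Bigl(\frac{\omega}{2\ln2}\cdot\frac{1-(1-\epsilon)\bar C}{\epsilon\bar C}\Bigr)}{\ln(1/g_2)} .
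\end{equation}
If $p=1-\kappa\epsilon$ for a constant $\kappa>0$ and $p_1$ is bounded away from $0$, then the right side is at most $1+o(1)$ as $\epsilon\to0$.
\end{corr}
\begin{proof}
In the limit, \eqref{finite} reads $(1-R_d)\,\omega g_2^{\bar a}/(2\ln2)\le\epsilon\bar C$. Taking logarithms gives \eqref{deg}. If $p=1-\kappa\epsilon>0$, then $g_2\le\kappa\epsilon<1$. Since $\omega\le1$ and $\bar C\ge p_1C$, the right side of \eqref{deg} is at most $\ln(\epsilon p_1C)/\ln(\kappa\epsilon)$, which tends to $1$.
\end{proof}
The condition on $p_1$ holds whenever the LDGM rate $n^{[2]}/n^{[1]}$ is at most $1$, as it is in \cite{rs}.

\section{Approaching Capacity With Bounded Check-Degrees Under ML Decoding}
\label{ach}
In this section, codes of bounded check-degree are constructed at rates close to capacity. Write $N=n^{[1]}$. Let the lower code $\mathcal{D}$ have dimension $K\ge1$ and minimum distance at least $\delta n^{[2]}$, where $\delta>0$. Fix an information set $I$, that is, $K$ positions on which the words of $\mathcal{D}$ take each of the $2^K$ patterns exactly once.

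\begin{mydef}
\label{randG}
Given a positive integer $k$, each column of the random matrix $G$ is the modulo-$2$ sum of the following unit vectors: two at uniform positions in $I$, and $k$ at uniform positions in $\{1,\dots,n^{[2]}\}$, each of these $k$ being kept with probability $\frac12$. All choices are independent.
\end{mydef}

Reducing the bias of a codeword by adding randomly sampled bits is a standard device \cite{naor,wain}. Offsetting the remaining bias against the curvature of $h_2$ is the mechanism of \cite{hsu}. The purpose of the two positions in $I$ is to replace the weight-enumerator of $\mathcal{D}$ by binomial coefficients.

\begin{lem}
\label{spread}
If $e^{-\delta k}\le K/(2N)$, then for every $x\in\{0,1\}^N$,
\begin{equation*}
\sum_{u\in\mathcal{D}\setminus\{0\}}\Pr(uG=x)\le(K+1)\,2^{K-N}.
\end{equation*}
\end{lem}
\begin{proof}
Let $u\in\mathcal{D}\setminus\{0\}$ have relative weight $w\ge\delta$ and $j$ ones in $I$, and put $t=1-2j/K$. The bits of $uG$ are independent, and each such bit $B$ has
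\begin{equation*}
0\le\E(-1)^B=t^2(1-w)^k\le\frac{Kt^2}{2N}.
\end{equation*}
Hence $\Pr(uG=x)\le2^{-N}(1+\frac{Kt^2}{2N})^N\le2^{-N}e^{Kt^2/2}$. By \eqref{pinsker}, the number of words of $\mathcal{D}$ with this value of $j$ is
\begin{equation*}
\binom Kj\le2^{Kh_2(j/K)}\le2^Ke^{-Kt^2/2}.
\end{equation*}
Each $j\in\{0,\dots,K\}$ thus contributes at most $2^{K-N}$.
\end{proof}

For a uniformly random dense matrix, the sum in lemma \ref{spread} is $(2^K-1)2^{-N}$. Sparseness costs only a factor of about $K+1$, so the classical random-coding argument applies.

\begin{thm}
\label{exist}
Consider a BISOM channel with capacity $0<C<1$.

(i) Let $0<R<C$. Take any sequence of lower codes with $K\to\infty$ and relative distance at least $\delta>0$, and put $N=\lfloor K/R\rfloor$. There are matrices $G$ with at most $2+\lceil\delta^{-1}\ln(2/R)\rceil$ ones per column for which ML decoding of $\bX_2$, from the outputs of $\bX_1$ alone, has vanishing block-error probability.

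(ii) There is a number $\Delta$, depending only on $C$, with the following property. For all $\epsilon\in(0,\frac12]$ and $p\in[1-\epsilon,1]$, some sequence of codes $\CH(p)$ has $n^{[2]}\le n^{[1]}$, check-degrees at most $\Delta$, design-rate $R_d\ge(1-\epsilon)\bar C$, and vanishing block-error probability under ML decoding. Its factor-graphs have at most $3\Delta/C$ edges per information bit.
\end{thm}
The proof is in the appendix. Part (ii) uses one outside result, the existence of LDPC codes with linear distance \cite[Chapter 2]{gall}: for each integer $r>3$ there are $\delta>0$ and arbitrarily long codes of relative distance at least $\delta$ whose parity-check matrices have $3$ ones per column and $r$ ones per row.

\section{Conclusion}
\label{concl}
The rate bound for punctured irregular LDGM-LDPC codes has been derived, in a finite-length form, from the chain rule applied to an uncoded word. It has also been shown that any lower code of linear distance can be completed by an LDGM layer of bounded check-degree so as to approach capacity under ML decoding.

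\section{Discussion}
\label{disc}
The shorter route loses nothing against the earlier one. If the power series of $h_2$ is used in place of \eqref{pinsker}, the proof of lemma \ref{key} returns every term of the bound of \cite{sw}, because all even moments of $\prod_i\tau_i(V_i)$ factor in the same way.

Theorem \ref{exist} concerns the size of the factor-graph for the particular matrices of definition \ref{randG}. It makes no claim about prescribed degree-distributions or about iterative decoding. The stability condition over the erasure channel in \cite{rs} is a separate result and is not treated here.

\appendix
\subsection{Proof of Theorem \ref{ratebound}}
\begin{proof}
Apply lemma \ref{key} to $\CH(p)$. Its left side is $n(1-\bar C)$, and $c=n(1-R_d)$. Since $\bX_2$ determines $\bX$, Fano's inequality for each bit of $\bX_2$ and the concavity of $h_2$ give
\begin{equation}
\label{fano}
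\Ent(\bX|\bY)=\Ent(\bX_2|\bY)\le np_2h_2(P_b).
\end{equation}
Let check $m$ contain $d_m$ bits of $\bX_2$. Give it the weight $w_m=g_1$ if it is an upper check and $w_m=1$ if it is a lower check. The weights sum to $n(g_1p_1+q)=c\,\omega$, and the weighted mean of the $d_m$ is $\bar a$. By the convexity of $d\mapsto g_2^d$,
\begin{equation}
\label{jensen}
\sum_m\prod_{i\in A_m}\gamma_i=\sum_m w_m\,g_2^{d_m}\ge c\,\omega\,g_2^{\bar a}.
\end{equation}
Inserting \eqref{fano} and \eqref{jensen} in lemma \ref{key} and dividing by $n$ gives \eqref{finite}.

Inequality \eqref{finite} survives averaging over an ensemble, because its right side is concave in $(P_b,a_L,a_R)$. Finally, let $P_b\to0$ and divide by $1-\omega g_2^{\bar a}/(2\ln2)$, which is positive since $\omega g_2^{\bar a}\le1<2\ln2$. This gives \eqref{rate}.
\end{proof}

\subsection{Proof of Theorem \ref{exist}}
\begin{proof}
(i) Draw $G$ as in definition \ref{randG} with $k=\lceil\delta^{-1}\ln(2/R)\rceil$. Then $e^{-\delta k}\le R/2\le K/(2N)$, so lemma \ref{spread} applies. Shannon's threshold decoder \cite{shannon} is used. Fix $R'\in(R,C)$, and for a received word $y$ let
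\begin{equation*}
\mathcal{L}(y)=\Bigl\{x:\ \prod_{i=1}^N\bigl(1+(-1)^{x_i}\tau(y_i)\bigr)>2^{NR'}\Bigr\}.
\end{equation*}
These products are nonnegative and sum to $2^N$ over $x\in\{0,1\}^N$, so $|\mathcal{L}(y)|\le2^{N(1-R')}$. The decoder outputs $u$ if $u$ is the only word of $\mathcal{D}$ with $uG\in\mathcal{L}(y)$, and fails otherwise.

By linearity and channel symmetry, the error probability does not depend on the transmitted word, so let that word be $0$. The output $\bY$ is then independent of $G$. The variables $\log_2(1+\tau(Y_i))$ are independent and identically distributed with mean $C$, since $1+\tau(y)=2W(y|0)/(W(y|0)+W(y|1))$. By the law of large numbers, $\Pr(0\notin\mathcal{L}(\bY))\to0$. By lemma \ref{spread}, the probability that $uG\in\mathcal{L}(\bY)$ for some nonzero $u\in\mathcal{D}$ is at most
\begin{equation*}
2^{N(1-R')}(K+1)2^{K-N}=(K+1)2^{K-NR'},
\end{equation*}
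which tends to $0$ because $K/N\to R<R'$. For each length some $G$ does at least as well as the average, and ML decoding does at least as well as this decoder.

(ii) Take Gallager's codes with $r=\lceil3/(1-C)\rceil$ as lower codes. Then $\delta$ depends only on $C$, and $K\ge(1-3/r)n^{[2]}\ge Cn^{[2]}$. Delete redundant rows of $H$, so that $nR_d=K$. Apply (i) with $R=(1-\epsilon^2)C\ge3C/4$. The block-error probability vanishes for every $p$, since the outputs of $\bX_2$ may be ignored.

From $K/R\ge n^{[2]}$ it follows that $N\ge n^{[2]}$. Together with $1-p\le\epsilon$, this gives
\begin{equation*}
(1-\epsilon)\,n\bar C\le(1-\epsilon)(1+\epsilon)NC=NR\le K=nR_d .
\end{equation*}
Every check has degree at most
\begin{equation*}
\Delta=\max\bigl\{r,\ 3+\lceil\delta^{-1}\ln(3/C)\rceil\bigr\}.
\end{equation*}
There are at most $2N\le3K/C$ checks, and hence at most $3\Delta/C$ edges per information bit.
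\end{proof}

\end{document}
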